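# Shape and estimability of sensitivity curves for transported prediction models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exponential tilt sensitivity analysis for the risk of a prediction model in a target population whose outcomes are unobserved. The analysis can be indexed by the tilt parameter $\eta$ or by the target prevalence that $\eta$ implies. Here, we ask what the model imposes on the resulting curve under each indexing, and how much of the curve can be learned without a model for the outcome. Indexed by $\eta$, the curve for any bounded outcome is a signed mixture of logistic curves. For binary outcomes and known covariate distributions, the minimax estimation error is asymptotically $\frac12V\tanh^m(|\eta|/4)$, where $V$ is the average variation of the loss and $m$ is the size of the largest covariate ties, provided such ties are plentiful. The corresponding upper bound holds for every bounded outcome. Indexed by prevalence, the model imposes nothing beyond stochastic monotonicity, whatever the tilting function. With continuous covariates, every distribution-free confidence set must cover each risk that is compatible with a monotone shift. These risks form an interval whose endpoints can be estimated at the $\sqrt n$ rate.

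## 1 Introduction

The performance of a prediction model often has to be assessed in a target population where only covariates have been collected. If the outcome has the same conditional distribution in the target population as in a source population with outcome data, the target risk is identified [1] and has a doubly robust estimator [2].

Steingrimsson, Robertson, and Dahabreh [3] relax this condition using an exponential tilt with parameter $\eta$, and propose choosing $\eta$ to match a hypothesized outcome prevalence in the target population. They show that their augmented estimator tolerates a wrong participation model but relies on the outcome model. Their alternative, doubly robust, parameterization uses a nuisance function that itself involves the outcome regression. This raises two questions. Which curves can such an analysis produce, as a function of $\eta$ and as a function of prevalence? And what can any method recover of these curves when the outcome model is not trusted?

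Work on tilt models has concentrated on estimation at a fixed $\eta$ [4–6]. Local indices [7, 8] summarize the curve by its slope at zero, which is only an approximation elsewhere. Exact bounds are available for a Winsorized tilted mean without covariates [9], and for differences in Brier risk under bounded shifts in log odds [10]. Lower bounds that avoid smoothness assumptions go back to Robins and Ritov [11], and recent results give rates for black-box nuisance estimators [12] and for treatment effects with many covariate patterns [13]. Covariate ties are known to govern distribution-free inference for regression functions [14, 15], and a few outcomes per group are known to identify only a few moments [16, 17]. We are not aware of a characterization of tilt curves, of exact minimax constants for them, or of distribution-free theory for their calibration to a prevalence.

Here, we answer both questions under both indexings. We characterize the curves indexed by $\eta$ (Theorem 1) and deduce sharp global bounds from local information (Theorem 2). We then bound the minimax error for arbitrary covariate distributions, with matching constants (Theorem 3). Last, we show that calibration to a prevalence reduces the tilt model to a monotonicity assumption, both for the possible curves (Theorem 4) and for distribution-free inference (Theorem 5).

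## 2 Study design, data, and conditions

We use the non-nested design of [3], with $S=1$ for the source population and $S=0$ for the target population. Let $P_s$ be the law of the covariate vector $X$ given $S=s$, and let $\mathrm E_0$ denote expectation over $X\sim P_0$. Let $F_x$ be the law of the outcome $Y$ given $X=x$ and $S=1$. We observe $n$ independent source pairs $(X_i,Y_i)$. The prediction model $h$ is fixed, and $L(y,x)$ is its loss. We assume the following conditions.

- **A1. Positivity.** $P_0$ has a density $W\le C$ with respect to $P_1$.
- **A2. Bounded outcome.** $Y$ takes values in a closed set $\mathcal Y\subseteq[0,1]$ that contains 0 and 1. The tilting function $q$ is strictly increasing on $[0,1]$, with $q(0)=0$ and $q(1)=1$.
- **A3. Regular loss.** $|L|\le M$, and $L(\cdot,x)$ is $M$-Lipschitz for every $x$.

The weight $W$ is proportional to the inverse odds of participation. The normalization of $q$ only fixes the units of $\eta$.

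Let $L_+(y,x)$ and $L_-(y,x)$ be the positive and negative variations of $L(\cdot,x)$ on $\mathcal Y\cap[0,y]$. Both are nondecreasing in $y$, and $L(y,x)=L(0,x)+L_+(y,x)-L_-(y,x)$. Define $v(x)=L_+(1,x)+L_-(1,x)$ and
$$\lambda=\mathrm E_0[L(0,X)],\qquad V_\pm=\mathrm E_0[L_\pm(1,X)],\qquad V=V_++V_-.$$
These numbers do not depend on the outcome distribution. For squared error with predictions in $[0,1]$, we have $V\le1$.

We call the loss *monotone* if each $L(\cdot,x)$ is monotone, in a direction that may depend on $x$. In that case $v=|\Delta|$, where $\Delta(x)=L(1,x)-L(0,x)$. Every loss for a binary outcome is monotone. So is the difference between the squared errors of two models, for any outcome.

## 3 Sensitivity curves indexed by the tilt parameter

### 3.1 Sensitivity analysis model

The model of [3] takes the conditional outcome law in the target population to be $F_x^\eta(dy)\propto e^{\eta q(y)}F_x(dy)$. The target risk and the target outcome mean are then
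$$\phi(\eta)=\mathrm E_0\int L(y,X)\,F_X^\eta(dy),\qquad \mu(\eta)=\mathrm E_0\int y\,F_X^\eta(dy).$$
We call $\mu(\eta)$ the prevalence even when $Y$ is not binary. In a nested design the risk is $\mathrm E[SL]+\Pr[S=0]\phi(\eta)$, so results on the shape of $\phi$ apply to that design too.

Write
$$T_\eta(u)=\frac{e^\eta u}{1-u+e^\eta u},\qquad 0\le u\le 1.$$
If $F_x$ is concentrated on $\{0,1\}$, with $g(x)=F_x(\{1\})$, then
$$\phi(\eta)=\lambda+\mathrm E_0[\Delta(X)\,T_\eta(g(X))].\tag{1}$$

### 3.2 Characterization of the curves

In Appendix A we prove that other outcome types and other tilting functions produce no new curves.

**Theorem 1.** *For every $F$ there are nonnegative measures $\nu_+$ and $\nu_-$ on $[0,1]$, with total masses $V_+$ and $V_-$, such that*
$$\phi(\eta)=\lambda+\int T_\eta\,d\nu_+-\int T_\eta\,d\nu_-\qquad\text{for all }\eta\in\mathbb R.\tag{2}$$
*Conversely, if the loss is monotone and $P_0$ has no atoms, every function of this form is the curve of some $F$.*

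The proof shows that the tilted mean of a nondecreasing function is a Pick function of $e^\eta$. For the tilted mean of $q(Y)$ itself, this property is implicit in Bondesson's theory of hyperbolically completely monotone functions [18].

### 3.3 Relationship with local sensitivity analysis

Let $\eta_1,\dots,\eta_m$ be real numbers and let $D_1\phi,\dots,D_m\phi$ be the values of $\phi$ at these points. A point that is listed $k$ times contributes the derivatives of orders $0,\dots,k-1$. Define
$$B(\eta)=\prod_{j=1}^m\tanh\frac{|\eta-\eta_j|}{4}.$$
In Appendix B we combine Theorem 1 with the classical Chebyshev–Markov rational functions [19] to obtain the following result.

**Theorem 2.** *There are weights $w_0,\dots,w_m$, depending only on $\eta,\eta_1,\dots,\eta_m$, such that every curve satisfies*
$$\Big|\phi(\eta)-\lambda-w_0(V_+-V_-)-\sum_{j=1}^m w_jD_j(\phi-\lambda)\Big|\le\frac V2B(\eta).$$
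*If the loss is monotone and $P_0$ has no atoms, no other rule does better: there are two curves with the same $D_1\phi,\dots,D_m\phi$ that differ at $\eta$ by $VB(\eta)$.*

The representation also turns the local index of [8] into a global bound.

**Corollary 1.** *Let $\mu_0=\mu(0)$, $s=\mu'(0)>0$, and $z=e^\eta-1$. For every $\eta$,*
$$\frac{zs}{1+z(1-s/\mu_0)}\le\mu(\eta)-\mu_0\le\frac{zs}{1+zs/(1-\mu_0)}.$$
*If $P_0$ has no atoms, each bound is attained, for all $\eta$ at once, by a binary outcome with the same $\mu_0$ and $s$.*

These bounds have the form of the Hashin–Shtrikman bounds for composite materials, which follow from an analogous integral representation [20].

## 4 Estimation without a model for the outcome

To isolate the role of the outcome model, suppose that $P_0$ and $P_1$ are known. The participation model is then known exactly and the target sample is not needed. Define
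$$\mathcal R_n(\eta)=\inf_{\widehat\phi}\sup_F\mathrm E\,|\widehat\phi-\phi(\eta)|.$$
Inverse odds weighting gives $\mathcal R_n(0)=O(n^{-1/2})$.

For $\eta\neq0$ the answer depends on covariate ties. Let $p(x)=P_1(\{x\})$. If every covariate pattern had probability $p(x)$, the expected number of $m$-tuples of observations sharing a pattern would be of order $n\{np(x)\}^{m-1}$. For $0<t\le n$, define
$$m_t(x)=\sup\big\{m\in\{1,2,\dots\}:\ n\{np(x)\}^{m-1}\ge t\big\},$$
with $0^0=1$. Thus $m_t(x)=1$ if $p(x)=0$, and $m_t(x)=\infty$ if $np(x)\ge1$. We prove the next theorem in Appendix C.

**Theorem 3.** *Let $\rho=\tanh(|\eta|/4)$, with $\rho^\infty=0$. Let $1\le t\le n$, and let $J\le n$ be a positive integer. There is a constant $c$, depending only on $J$, $C$, and $M$, such that*
$$\mathcal R_n(\eta)\le\frac12\,\mathrm E_0\big[v(X)\rho^{\min(m_t(X),J)}\big]+\frac{c}{\sqrt t}.$$
*If the loss is monotone, then also*
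$$\mathcal R_n(\eta)\ge\frac12\Big(1-\frac1t\Big)\mathrm E_0\big[v(X)\rho^{m_{1/t}(X)}\big]-\frac M2\sqrt{\frac Cn}.$$

Two cases, both for monotone losses, show what the bounds say.

**Continuous covariates.** If $P_1$ has no atoms, taking $t=n$ and $J=1$ gives
$$\mathcal R_n(\eta)=\frac V2\tanh\frac{|\eta|}4+O(n^{-1/2}).$$
So, if $V>0$ and $\eta\ne0$, a correct participation model does not make any estimator uniformly consistent. The reliance on the outcome model noted in [3] belongs to the estimand. Up to $O(n^{-1/2})$, the minimax error is attained by $\widehat\phi(0)+\frac12\mathrm E_0[\Delta(X)]\tanh(\eta/4)$, where $\widehat\phi(0)$ is the weighting estimator.

**Many covariate patterns.** Suppose that $P_1$ is uniform on $\lfloor n^{1+\gamma}\rfloor$ patterns, where $\gamma>0$ and $1/\gamma$ is not an integer. Taking $t=\log n$ and $J=\lceil1/\gamma\rceil$ gives
$$\mathcal R_n(\eta)=\frac V2\Big(\tanh\frac{|\eta|}4\Big)^{\lceil1/\gamma\rceil}+o(1).$$
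The error falls in steps. Each additional order of ties reveals one more derivative of $\phi$ at zero and multiplies the error by $\rho$.

## 5 Selecting the sensitivity parameter using the prevalence

### 5.1 Characterization of the calibrated curves

Let $\mathcal F$ be the class of all $F$ such that every $F_x$ has support $\mathcal Y$. For a binary outcome this means $0<g<1$. For $F\in\mathcal F$, the map $\eta\mapsto\mu(\eta)$ is an increasing bijection from $\mathbb R$ onto $(0,1)$. The calibration proposed in [3] therefore defines a curve $\theta_F$ on $(0,1)$ through
$$\theta_F(\mu(\eta))=\phi(\eta).$$

A *monotone path* is a $\mathcal Y$-valued process $(Y_\mu)_{0<\mu<1}$, defined jointly with $X\sim P_0$, that is nondecreasing in $\mu$ and has $\mathrm E[Y_\mu]=\mu$. It describes an arbitrary way of raising the prevalence without lowering anyone's outcome. We prove the results of this section in Appendix D.

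**Theorem 4.** *Suppose that $P_0$ has no atoms. For every tilting function $q$, the curves $\theta_F$, $F\in\mathcal F$, have the same uniform closure as the curves $\mu\mapsto\mathrm E[L(Y_\mu,X)]$ generated by monotone paths.*

Theorem 2 thus has no counterpart on this scale. For a binary outcome, take two groups of mass $d$ that acquire the outcome one after the other, and exchange their order. The curve is unchanged outside an interval of length $2d$. At the midpoint it changes by $d$ times the difference between the group means of $\Delta$. Unless $\Delta$ is constant, values at $m$ prespecified prevalences leave a worst-case ambiguity of order $1/m$. On a bounded range of $\eta$, the ambiguity in Theorem 2 is exponentially small in $m$.

### 5.2 Identification, estimation, and inference

Theorem 4 ranges over all source laws. The same reduction to monotonicity occurs at each fixed source law.

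Fix $F\in\mathcal F$ and $\mu\in(0,1)$. Consider triples $(X,Z,Z')$ with $X\sim P_0$, $Z\mid X\sim F_X$, $Z'\in\mathcal Y$, and $\mathrm E[Z']=\mu$. Call the triple *admissible* if $Z'\ge Z$ almost surely or $Z'\le Z$ almost surely. The direction is determined by the sign of $\mu-\mu(0)$. Let $I_F(\mu)$ be the closure of the set of values $\mathrm E[L(Z',X)]$ over admissible triples. This interval uses only the prevalence and the direction of the shift, and it does not involve $q$.

For $c\in\mathbb R$, define the modified losses
$$f_c^+(y,x)=\max_{y'\in\mathcal Y,\ y'\ge y}\{L(y',x)-cy'\},\qquad f_c^-(y,x)=\max_{y'\in\mathcal Y,\ y'\le y}\{L(y',x)-cy'\}.$$

**Theorem 5.** *For every $q$, every $F\in\mathcal F$, and every $\mu\in(0,1)$, the following hold.*

*(a) Suppose that the tilt model is assumed only conditional on $(X,U)$, where $U$ is an unspecified, unobserved variable independent of $(X,S)$. The set of target risks compatible with $P_0$, $F$, and prevalence $\mu$ has closure $I_F(\mu)$.*

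*(b) Suppose that $P_1$ has no atoms. Let $K_n$ be a closed confidence set, computed from the source data and $(P_0,P_1)$, that covers $\theta_{F'}(\mu)$ with probability at least $1-\alpha$ under every $F'\in\mathcal F$. Then, for every $n$,*
$$\Pr\nolimits_F[r\in K_n]\ge1-\alpha\qquad\text{for all }r\in I_F(\mu).$$

*(c) The upper endpoint of $I_F(\mu)$ is*
$$\max_{\pm}\ \min_{|c|\le M}\Big\{c\mu+\mathrm E\big[W(X)f_c^\pm(Y,X)\mid S=1\big]\Big\}.\tag{3}$$
*The lower endpoint is minus the same expression for $-L$. Replace the expectations by sample means and widen each side by $6M\sqrt{C/(\alpha n)}$. With probability at least $1-\alpha$, the resulting intervals contain $I_F(\mu)$, and hence $\theta_F(\mu)$, for all $\mu$ simultaneously.*

By (b) and Fubini's theorem, every distribution-free confidence set has expected length at least $1-\alpha$ times the length of $I_F(\mu)$. By (c), the interval itself can be recovered at the parametric rate. It is therefore exactly what a calibrated tilt analysis can establish, with continuous covariates, in the absence of an outcome model.

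Part (a) applies even with discrete covariates and unlimited data. The tilt model is known to be non-collapsible [4, 8], and (a) gives the full extent of the consequence after calibration. The variable $U$ is balanced between the populations, so omitting it would cause no bias at $\eta=0$.

Expression (3) is a one-sided version of optimal transport duality [21]. Each expectation in it is a risk under conditional transportability, so the doubly robust estimator of [2] applies to it when $W$ is unknown.

## 6 Illustration based on the Coronary Artery Surgery Study analysis

**Published analysis:** In [3], the Brier risk was evaluated at 45 values of $\eta$ in $[-0.95,1.25]$. This range was chosen by halving and doubling a prevalence of 0.186. We use only these published numbers.

**Indexing by $\eta$:** Because $\tanh a\le a$ for $a\ge0$, the four Chebyshev nodes of this range give $B(\eta)\le2(2.2/16)^4$ throughout it. By Theorem 2, four exact values determine the population curve on the range to within 0.0004, whatever the data distribution. At $\eta=1.25$, the limiting minimax errors in Theorem 3 are $0.151V$ without ties, $0.046V$ with tied pairs, and $0.014V$ with tied triples.

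**Indexing by prevalence:** Consider a stylized target population in which $h(X)=g(X)$ is uniform on $(0,0.372)$. Then $\mu(0)=0.186$ and the Brier risk is $\phi(0)=0.140$. Doubling the prevalence gives $\eta\approx1.07$ and a Brier risk of 0.24. The endpoints of $I_F(0.372)$ are reached by turning into cases all non-cases with $h>0.270$, or all non-cases with $h<0.072$. This gives $I_F(0.372)\approx[0.21,0.31]$.

## 7 Discussion

We examined the two ways of indexing an exponential tilt analysis of model performance. For a given source law they are reparameterizations of each other, but they behave differently when that law is uncertain. At a fixed $\eta$, the exponential form strongly restricts the curve, and the cost of doing without an outcome model has an exact constant. At a fixed prevalence, the exponential form adds no distribution-free information beyond the direction of the shift.

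Prevalence information remains valuable. For a binary outcome, $I_F(\mu)$ is short when $\Delta$ varies little. Analysts could report this interval next to the calibrated estimate, to show how much of the estimate's precision comes from modeling.

Our results have limits. The lower bounds are uniform over outcome laws, and they use laws that vary irregularly with the covariates. In Section 5 those laws also make the outcome nearly deterministic. The bounds do not rule out pointwise consistency, or efficient estimation under a credible outcome model. For non-monotone losses with non-binary outcomes, Theorems 1–3 give the representation and the upper bounds, but we do not claim sharpness. The two bounds in Theorem 3 also need not meet at the critical sample sizes where a new order of ties first appears.

## Appendix A Representation of the sensitivity curve

Write $\sigma(a)=1/(1+e^{-a})$.

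**Lemma 1.** *Let $Y$ have any law on $\mathcal Y$. Let $f:\mathcal Y\to[0,a]$ be nondecreasing, and let $Z=rq(Y)$ with $0<r<1$. There is a nonnegative measure $\nu$ on $[0,1]$, of mass $a$, such that*
$$b(\eta):=\frac{\mathrm E[f(Y)e^{\eta Z}]}{\mathrm E[e^{\eta Z}]}=\int T_\eta\,d\nu\qquad\text{for all }\eta\in\mathbb R.$$

**Proof:** For $\zeta=s+it$ with $|t|\le\pi$,
$$|\mathrm E[e^{\zeta Z}]|\ge\mathrm E\big[e^{sZ}\cos\{t(Z-r/2)\}\big]\ge\cos(\pi r/2)\,\mathrm E[e^{sZ}].$$
So $b$ is analytic on a neighborhood of the strip $|\operatorname{Im}\zeta|\le\pi$ and bounded on the strip.

Let $(Y',Z')$ be an independent copy of $(Y,Z)$. Multiplying by the conjugate of the denominator and symmetrizing gives
$$k(s):=\frac1\pi\operatorname{Im}b(s+i\pi)=\frac{\mathrm E\big[\{f(Y)-f(Y')\}\,e^{s(Z+Z')}\sin\{\pi(Z-Z')\}\big]}{2\pi\,|\mathrm E[e^{(s+i\pi)Z}]|^2}.$$
This is nonnegative, because $|Z-Z'|<1$ and both $f$ and $q$ are nondecreasing.

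For real $\eta'<\eta$, define
$$\kappa(\zeta)=\tfrac12\coth\tfrac{\zeta-\eta}2-\tfrac12\coth\tfrac{\zeta-\eta'}2.$$
Its only poles in the strip are $\eta$ and $\eta'$, with residues $1$ and $-1$. It decays exponentially as $|\operatorname{Re}\zeta|\to\infty$, and $\kappa(s\pm i\pi)=\sigma(\eta'-s)-\sigma(\eta-s)$. Integrate $b\kappa$ around the strip and use $b(s-i\pi)=\overline{b(s+i\pi)}$. The residue theorem gives
$$b(\eta)-b(\eta')=\int\{\sigma(\eta-s)-\sigma(\eta'-s)\}\,k(s)\,ds.$$
Hence $b$ is nondecreasing, with limits $0\le b(-\infty)\le b(\infty)\le a$. By monotone convergence,
$$b(\eta)=b(-\infty)+\int\sigma(\eta-s)k(s)\,ds,\qquad\int k(s)\,ds=b(\infty)-b(-\infty).$$
Now $\sigma(\eta-s)=T_\eta(\sigma(-s))$, $T_\eta(1)=1$, and $T_\eta(0)=0$. Take $\nu$ to be the image of $k(s)\,ds$ under $s\mapsto\sigma(-s)$, plus mass $b(-\infty)$ at 1 and mass $a-b(\infty)$ at 0. ∎

**Proof of Theorem 1:** Apply Lemma 1 with $Y\sim F_x$, $f=L_\pm(\cdot,x)$, and $a=L_\pm(1,x)$. The explicit formulas show that the resulting measures depend measurably on $x$. Averaging them over $P_0$ gives measures $\nu_\pm^r$, of masses $V_\pm$, with
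$$\phi(r\eta)=\lambda+\int T_\eta\,d(\nu_+^r-\nu_-^r).$$
Let $r\uparrow1$ along a sequence on which both measures converge weakly. Because $T_\eta$ is continuous on $[0,1]$ and $\phi$ is continuous, (2) follows.

For the converse, the measures $\max(\Delta,0)\,dP_0$ and $\max(-\Delta,0)\,dP_0$ have no atoms, are carried by disjoint sets, and have masses $V_+$ and $V_-$. So there is a measurable $g$ with values in $[0,1]$ that maps them to any prescribed $\nu_+$ and $\nu_-$. Equation (1) then gives (2). ∎

## Appendix B Bounds from finitely many values or derivatives

Let $D_jT(u)$ denote $D_j$ applied to $\eta\mapsto T_\eta(u)$.

**Lemma 2.** *Suppose that $\eta\notin\{\eta_1,\dots,\eta_m\}$.*

*(i) There are $w_0,\dots,w_m$ with $|T_\eta-w_0-\sum_{j=1}^m w_jD_jT|\le B(\eta)/2$ on $[0,1]$.*

*(ii) There are probability measures $Q^0$ and $Q^1$ on $[0,1]$ such that $\int D_jT\,d(Q^1-Q^0)=0$ for all $j$ and $\int T_\eta\,d(Q^1-Q^0)=B(\eta)$.*

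**Proof:** Put $\eta_0=\eta$, $a_j=e^{\eta_j/2}$, and $\tau=t^2=u/(1-u)$ with $t\ge0$. Then $T_{\eta_j}(u)=a_j^2\tau/(1+a_j^2\tau)$. Let
$$N(t)=\prod_{j=0}^m(1+ia_jt),\qquad\Theta(u)=\sum_{j=0}^m\arctan(a_jt),$$
with $\Theta$ extended to $u=1$ by continuity. Because $\Theta$ is an argument of $N(t)$,
$$\sin^2\Theta=-\frac{\{N(t)-N(-t)\}^2}{4N(t)N(-t)}.$$
This function belongs to the $(m+1)$-dimensional space of functions $\tau P(\tau)/\prod_{j=0}^m(1+a_j^2\tau)$, where $P$ is a polynomial of degree at most $m$.

The $k$th derivative of $T$ with respect to the tilt parameter at $\eta_j$ is rational in $\tau$. It vanishes at $\tau=0$, is bounded at infinity, and has a single pole, of exact order $k+1$, at $-a_j^{-2}$. So $T_\eta,D_1T,\dots,D_mT$ form a basis of the same space, and
$$\sin^2\Theta=\gamma_0T_\eta+\sum_{j=1}^m\gamma_jD_jT\tag{B.1}$$
for some real $\gamma_j$. Multiply by $1+a_0^2\tau$ and let $it\to1/a_0$. This gives
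$$\gamma_0=\prod_{j=1}^m\frac{a_0+a_j}{a_0-a_j}=\prod_{j=1}^m\coth\frac{\eta-\eta_j}4,$$
so $|\gamma_0|=1/B(\eta)$. Because $|\sin^2\Theta-\frac12|\le\frac12$, part (i) holds with $w_0=1/(2\gamma_0)$ and $w_j=-\gamma_j/\gamma_0$.

For (ii), note that $\Theta$ increases from $0$ to $(m+1)\pi/2$. Choose $u_0<\dots<u_{m+1}$ with $\Theta(u_k)=k\pi/2$. Each of $1,D_1T,\dots,D_mT$ is a polynomial in $u$ of degree at most $m$ divided by $R(u)=\prod_{j=1}^m(1-u+e^{\eta_j}u)>0$. Divided differences of order $m+1$ annihilate such polynomials. Hence the signed measure with masses
$$R(u_k)\Big/\prod_{l\ne k}(u_k-u_l)$$
at the points $u_k$ annihilates $1,D_1T,\dots,D_mT$.

These masses alternate in sign and sum to zero. Normalizing the even and odd parts gives two probability measures with the same integrals of every $D_jT$. The function $\sin^2\Theta$ equals 0 on the support of one and 1 on the support of the other. By (B.1), their integrals of $T_\eta$ differ by $1/|\gamma_0|=B(\eta)$. ∎

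**Proof of Theorem 2:** The claim is trivial if $\eta$ is one of the $\eta_j$. Otherwise, integrate Lemma 2(i) against $\nu_+-\nu_-$, whose total variation is at most $V$. Derivatives pass under the integral in (2) because each derivative of $T_\eta$ in $\eta$ is bounded. For sharpness, apply the converse part of Theorem 1 to $(\nu_+,\nu_-)=(V_+Q^1,V_-Q^0)$ and to $(V_+Q^0,V_-Q^1)$. ∎

**Proof of Corollary 1:** Theorem 1 with $L(y,x)=y$ gives a probability measure $\nu$ with $\mu(\eta)=\int T_\eta\,d\nu$. Thus $\mu_0=\int u\,d\nu$ and $s=\int u(1-u)\,d\nu$. We have
$$T_\eta(u)=\frac{(1+z)u}{1+zu},\qquad 1-T_\eta(u)=\frac{1-u}{1+zu},$$
and $1/(1+zu)$ is convex in $u$. Jensen's inequality under the probability measures $u\,d\nu/\mu_0$ and $(1-u)\,d\nu/(1-\mu_0)$ gives
$$\mu(\eta)\ge\frac{(1+z)\mu_0}{1+z(1-s/\mu_0)},\qquad1-\mu(\eta)\ge\frac{1-\mu_0}{1+zs/(1-\mu_0)}.$$
These rearrange to the stated bounds. Equality holds for the laws with mean $\mu_0$ on $\{0,\,1-s/\mu_0\}$ and on $\{s/(1-\mu_0),\,1\}$, respectively. Both laws exist because $s\le\mu_0(1-\mu_0)$. Both have slope $s$, and both are realized by the converse part of Theorem 1. ∎

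## Appendix C Minimax estimation error

**Proof of Theorem 3:** The case $\eta=0$ follows by weighting, so let $\eta\ne0$. We use Lemma 2 with all points equal to zero, which gives $B(\eta)=\rho^m$. Because $\partial_\eta T=T(1-T)$, the function $D_jT$ is then a polynomial in $u$ of exact degree $j$.

This has two consequences. The measures in Lemma 2(ii), now written $Q_m^0$ and $Q_m^1$, have the same first $m$ moments. Also, the weights in Lemma 2(i) are bounded uniformly in $\eta$, since they are the coordinates, in a fixed basis, of a polynomial bounded by $3/2$ on $[0,1]$.

**Upper bound:** For $m=1,\dots,J$, let $\mathcal X_m=\{x:\min(m_t(x),J)=m\}$. Let $\phi_m$ be the curve for the loss $\{L(y,x)-L(0,x)\}I(x\in\mathcal X_m)$, so that $\phi=\lambda+\sum_m\phi_m$. By Theorem 2, $\phi_m(\eta)$ is within
$$\tfrac12\rho^m\,\mathrm E_0[v(X)I(X\in\mathcal X_m)]$$
of a known affine function of the derivatives $\phi_m^{(k-1)}(0)$, $1\le k\le m$, whose coefficients are bounded. It suffices to estimate each derivative without bias and with variance $O(1/t)$. Here and below, implied constants depend only on $J$, $C$, and $M$.

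The contribution of a covariate value $x\in\mathcal X_m$ to $\phi_m^{(k-1)}(0)$ is the joint cumulant, under $F_x$, of the loss and $k-1$ copies of $q(Y)$. This is a linear combination of products of at most $k$ moments. It therefore equals $\int H_k(x;y_1,\dots,y_k)\,dF_x^{\otimes k}$ for a known, bounded, symmetric kernel $H_k$.

For $k=1$, use the sample mean of $I(X\in\mathcal X_m)W(X)H_1(X;Y)$. It is unbiased and has variance $O(1/n)$.

For $2\le k\le m$, we have $p>0$ on $\mathcal X_m$. Use the U-statistic with kernel
$$I(x_1=\dots=x_k\in\mathcal X_m)\,W(x_1)\,p(x_1)^{1-k}H_k(x_1;y_1,\dots,y_k),$$
which is unbiased for $\phi_m^{(k-1)}(0)$. Given $l$ of its arguments, the conditional mean of this kernel is $O(1)\,I(x_1=\dots=x_l\in\mathcal X_m)\,p(x_1)^{1-l}$. The second moment of this conditional mean is
$$O(1)\sum_{x\in\mathcal X_m}p(x)\,p(x)^{1-l}=O(n^l/t),$$
because $n^lp(x)^{l-1}\ge t$ on $\mathcal X_m$ for $1\le l\le m$. In Hoeffding's formula for the variance of a U-statistic, the $l$th term has coefficient $O(n^{-l})$. The variance is therefore $O(1/t)$.

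**Lower bound:** We use two priors with matching moments, as in [22], on outcome laws concentrated on $\{0,1\}$.

Fix $0<\epsilon\le1/n$. Make each atom with $np(x)<1$ a cell. Split $\{x:p(x)=0\}$ into finitely many cells of $P_1$-mass at most $\epsilon$, on each of which $\Delta$ has constant sign. On the remaining atoms, where $m_{1/t}=\infty$, set $g=0$. Let $m_k$ be the value of $m_{1/t}$ on cell $k$, and let $d_k$ be the integral of $\Delta\,dP_0$ over the cell.

Under prior $i\in\{0,1\}$, let $g$ be constant on each cell, with independent values. The value on cell $k$ is drawn from $Q_{m_k}^i$ if $d_k\ge0$ and from $Q_{m_k}^{1-i}$ otherwise. By (1), the prior means $\bar\phi_0$ and $\bar\phi_1$ of $\phi(\eta)$ differ by
$$A=\sum_k|d_k|\rho^{m_k}=\mathrm E_0\big[v(X)\rho^{m_{1/t}(X)}\big].$$
Each prior variance is at most $\frac14\sum_kd_k^2\le M^2C/(4n)$, because $|d_k|\le MC/n$ and $\sum_k|d_k|\le M$.

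Let $\mathcal E$ be the event that every cell $k$ contains at most $m_k$ observations. For an atomic cell $\{x\}$, the probability of more than $m_k$ observations is at most
$$\{np(x)\}^{m_k+1}=p(x)\,n\{np(x)\}^{m_k}<p(x)/t.$$
The other cells contribute at most $n^2\epsilon$ in total. So $\Pr[\mathcal E]\ge1-1/t-n^2\epsilon$.

On $\mathcal E$, the likelihood of the outcomes in cell $k$ is a polynomial of degree at most $m_k$ in the cell's value of $g$. The two marginal laws of the data therefore coincide on $\mathcal E$. By the triangle inequality, for any estimator, the sum over the two priors of $\mathrm E|\widehat\phi-\bar\phi_i|$ is at least $A\Pr[\mathcal E]$. Replacing $\bar\phi_i$ by $\phi(\eta)$ costs at most the prior standard deviation. Hence
$$\mathcal R_n(\eta)\ge\tfrac12A\,(1-1/t-n^2\epsilon)-\tfrac M2\sqrt{C/n}.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

## Appendix D Calibration to a prevalence

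### D.1 Preliminary facts

**Ordering:** For $\eta<\eta'$, the ratio $dF_x^{\eta'}/dF_x^\eta$ is increasing, so the tilted laws are stochastically ordered. Applying their quantile functions to one uniform variable gives outcomes $Y^\eta\sim F_X^\eta$ that are nondecreasing in $\eta$. By A3,
$$|\phi(\eta')-\phi(\eta)|\le M\,|\mu(\eta')-\mu(\eta)|.\tag{D.1}$$
For $F\in\mathcal F$, the derivative $\mu'(\eta)$ is an average of positive conditional covariances between $Y$ and $q(Y)$. Also, $F_x^\eta$ concentrates at 0 as $\eta\to-\infty$ and at 1 as $\eta\to\infty$. So $\theta_F$ is defined on all of $(0,1)$, and it is $M$-Lipschitz by (D.1).

**Random cells:** We use a randomization device of the kind found in [11, 14]. Partition the covariate space into finitely many cells of $P_0$-mass at most $\delta$, and let $k(x)$ be the cell containing $x$. Let the $\xi_k$ be independent and uniform on $[0,1]$. For bounded measurable $f$, the random variable $\int f(x,\xi_{k(x)})\,dP_0(x)$ is a sum of independent terms. It has
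$$\text{mean }\ \int_0^1\mathrm E_0[f(X,u)]\,du\qquad\text{and variance at most }\ \delta\|f\|_\infty^2.\tag{D.2}$$

### D.2 Proof of Theorem 4

The quantile construction above shows that each $\theta_F$ is generated by a monotone path.

Conversely, take a monotone path and let $\vartheta(\mu)=\mathrm E[L(Y_\mu,X)]$, which is $M$-Lipschitz. Fix $N\ge2$. The joint law of $X$ and $(Y_{j/N})_{1\le j<N}$ can be generated by writing the latter as a measurable function of $X$ and an independent uniform variable. By (D.2) with small $\delta$, there are $\mathcal Y$-valued functions $y_1\le\dots\le y_{N-1}$ of $x$ alone such that, for every $j$,
$$\big|\mathrm E_0[y_j(X)]-j/N\big|<1/N,\qquad\big|\mathrm E_0[L(y_j(X),X)]-\vartheta(j/N)\big|<M/N.$$

For $s>0$, let $F_x$ be the mixture of point masses at the $y_j(x)$ with weights proportional to
$$\exp\Big[-s\sum_{i=2}^j\big(i-\tfrac12\big)\{q(y_i(x))-q(y_{i-1}(x))\}\Big].$$
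After tilting by $\eta=sk$, the log weight changes from index $j-1$ to index $j$ by
$$s\big(k-j+\tfrac12\big)\{q(y_j(x))-q(y_{j-1}(x))\}.$$
Unless $y_j(x)=y_{j-1}(x)$, this is positive for $j\le k$ and negative for $j>k$. So, for $1\le k<N$, the law $F_x^{sk}$ converges to the point mass at $y_k(x)$ as $s\to\infty$. By dominated convergence, for large $s$ and all such $k$,
$$|\mu(sk)-k/N|<1/N,\qquad|\phi(sk)-\vartheta(k/N)|<M/N.$$

Fix such an $s$, and mix $F_x$ with a small amount of a law with support $\mathcal Y$. These finitely many strict inequalities persist, and now $F\in\mathcal F$. Both curves are $M$-Lipschitz, so $\sup_\mu|\theta_F(\mu)-\vartheta(\mu)|\le4M/N$. ∎

### D.3 Proof of Theorem 5

For a family of laws $G_{x,u}$, let $\mu_G$, $\phi_G$, and $\theta_G$ denote the curves computed with covariates $(X,U)$, where $U$ is uniform on $[0,1]$ and independent of $X\sim P_0$.

**Lemma 3.** *Let $F\in\mathcal F$, $r\in I_F(\mu)$, and $0<\epsilon<1$. There are laws $G_{x,u}$ with support $\mathcal Y$, satisfying $\int_0^1G_{x,u}\,du=F_x$ for every $x$, and a real $\eta$, such that*
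$$|\mu_G(\eta)-\mu|\le4\epsilon,\qquad|\phi_G(\eta)-r|\le5M\epsilon.$$

**Proof:** Suppose that $\mu\ge\mu(0)$. The other case is the same, with minima in place of maxima and $\eta\to-\infty$. Take an admissible triple with $Z'\ge Z$ and $|\mathrm E[L(Z',X)]-r|\le M\epsilon$. Choose a version of the law of $(Z,Z')$ given $X=x$ whose first marginal is $F_x$ for every $x$.

Cover $\mathcal Y$ by finitely many open intervals of length $2\epsilon$, each meeting $\mathcal Y$. Let $d(x)>0$ be the smallest $F_x$-probability of these intervals. Draw $Z''$ from $F_X$ conditioned on the first interval that contains $Z'$. Then $|Z''-Z'|\le2\epsilon$, and the law $H_x$ of $Z''$ given $X=x$ satisfies $d(x)H_x\le F_x$.

Let $A$ be an independent Bernoulli variable with mean $\epsilon$, and generate $(Z,Z',Z'',A)$ as a measurable function of $(X,U)$. Writing $\delta_y$ for the point mass at $y$, define
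$$G^0_{x,u}=\begin{cases}\{1-\epsilon d(x)\}\,\delta_Z+\epsilon d(x)\,\delta_{Z''},&A=0,\\[2pt] F_x+(1-\epsilon)\,d(x)\,(F_x-H_x),&A=1.\end{cases}$$
Both are probability laws, the second because $d(x)H_x\le F_x$. Their average over $u$ is
$$(1-\epsilon)\{F_x-\epsilon d(x)(F_x-H_x)\}+\epsilon\{F_x+(1-\epsilon)d(x)(F_x-H_x)\}=F_x.$$

Draw $Y^\eta$ from the tilt of $G^0_{X,U}$. On $A=0$, the conditional probability that $Y^\eta=\max(Z,Z'')$ tends to one as $\eta\to\infty$. Because $Z\le Z'$, this maximum is within $2\epsilon$ of $Z'$. Hence
$$\limsup_{\eta\to\infty}\mathrm E|Y^\eta-Z'|\le3\epsilon.$$
Fix $\eta$ for which the expectation is below $4\epsilon$. Set $G_{x,u}=(1-\beta)G^0_{x,u}+\beta F_x$, with $\beta>0$ small enough that this inequality persists. These laws have support $\mathcal Y$ and still average to $F_x$. The two bounds now follow from $\mathrm E[Z']=\mu$ and A3. ∎

**Part (a):** Suppose that the tilt model holds given $(X,U)$. The quantile construction given $(X,U)$ produces an ordered pair of source and target outcomes. Because $U$ is independent of $(X,S)$, the first has law $F_X$ given $X$. So the triple is admissible and the target risk lies in $I_F(\mu)$. In particular, taking $U$ constant shows that $\theta_F(\mu)\in I_F(\mu)$.

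Conversely, let $r\in I_F(\mu)$ and take $G$ from Lemma 3. Calibrating $G$ to the prevalence $\mu$ gives a compatible model. By (D.1), its risk satisfies $|\theta_G(\mu)-r|\le9M\epsilon$. Since $\epsilon$ is arbitrary, the closure is all of $I_F(\mu)$.

**Part (b):** Take $G$ and $\eta$ from Lemma 3. Use random cells of $P_1$-mass at most $\delta$, and hence of $P_0$-mass at most $C\delta$. Define a random element $F^*$ of $\mathcal F$ by $F_x^*=G_{x,\xi_{k(x)}}$.

By (D.2), the prevalence and risk of $F^*$ at $\eta$ converge in probability to $\mu_G(\eta)$ and $\phi_G(\eta)$ as $\delta\to0$. By (D.1), $|\theta_{F^*}(\mu)-r|\le10M\epsilon$ with probability tending to one. Now draw $F^*$ and then draw the data from it. The coverage assumption gives
$$\Pr[\operatorname{dist}(r,K_n)\le10M\epsilon]\ge1-\alpha-o(1).$$

With probability at least $1-n^2\delta$, the observations lie in distinct cells. Given such covariates, the outcomes in this two-stage experiment are independent, with laws $\int_0^1G_{X_i,u}\,du=F_{X_i}$. The law of the data is therefore within $n^2\delta$, in total variation, of its law under $F$. Letting $\delta\to0$ gives
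$$\Pr\nolimits_F[\operatorname{dist}(r,K_n)\le10M\epsilon]\ge1-\alpha.$$
Because $K_n$ is closed, letting $\epsilon\downarrow0$ gives the claim.

**Part (c):** Suppose that $\mu\ge\mu_0=\mu(0)$; the other case is symmetric. For $a\in[\mu_0,1]$, let $\Gamma(a)$ be the supremum of $\mathrm E[L(Z',X)]$ subject to $Z'\ge Z$ and $\mathrm E[Z']=a$. Then $\Gamma(\mu_0)=\phi(0)$, and mixing triples shows that $\Gamma$ is concave.

We can raise the mean of $Z'$ by replacing it with 1 at random, and lower it by replacing it with $Z$ at random. By A3, this shows that $\Gamma$ is $M$-Lipschitz. It therefore has a supergradient in $[-M,M]$ at $\mu$, and
$$\Gamma(\mu)=\min_{|c|\le M}\Big[c\mu+\sup_a\{\Gamma(a)-ca\}\Big]=\min_{|c|\le M}\big\{c\mu+\mathrm E[f_c^+(Z,X)]\big\}.$$
The last step maximizes pointwise over $Z'\ge Z$. By A1, this is the plus term in (3).

For the minus term, take $c=-M$. Then $f_{-M}^-(y,x)=L(y,x)+My$, so that term is at most $\phi(0)-M(\mu-\mu_0)\le\Gamma(\mu)$. This proves (3).

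It remains to bound the sampling error. Let $\mathbb D f$ be the sample mean of $Wf$ minus its expectation. Because $\mathrm E[W^2\mid S=1]\le C$, the $L^2$ norm of $\mathbb Df$ is at most $\|f\|_\infty\sqrt{C/n}$. The map $c\mapsto f_c^\pm$ is convex and 1-Lipschitz, and $|f_0^\pm|\le M$. Writing $\partial_c$ for the right derivative,
$$\sup_{|c|\le M}|\mathbb Df_c^\pm|\le|\mathbb Df_0^\pm|+\int_{-M}^M|\mathbb D\,\partial_cf_c^\pm|\,dc.$$
By Minkowski's inequality, the right side has $L^2$ norm at most $3M\sqrt{C/n}$.

There are four such suprema, one for each sign and each of $L$ and $-L$. Their maximum bounds the error in both endpoints for every $\mu$, and its second moment is at most $36M^2C/n$. Markov's inequality gives the stated coverage. ∎
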